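# A Note on Approximate Fee Equilibria for Constant Function Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing constant product pools have equilibrium fees when they face a single trade. We ask how much of this survives under other trade functions or random trade sizes. Call a pure fee profile an α-equilibrium if no pool can multiply its revenue by more than α by changing its fee. We consider $n\ge2$ balanced pools with smooth, strictly concave, bounded trade functions, optimal routing and no transaction costs. For a single trade and convex marginal prices, the worst-case threshold for the existence of α-equilibria is exactly 2. Without convexity it is at least $\min(n,3)$, but it stays below an absolute constant. For random trade sizes the threshold is exactly $n$, even for constant product pools and a discrete power law.

## 1 Introduction

A constant function market maker (CFMM) holds reserves of two tokens and swaps them according to a fixed trade function. It keeps a percentage of each trade as a fee. When several pools serve the same pair, traders split their orders among them, and the pools compete through their fees.

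Fritsch and Wattenhofer [FW21] modelled this competition as a game. They proved that a pure Nash equilibrium exists under two hypotheses: all pools use the constant product function, and there is a single trade size. They remark that their framework applies to other trade functions. For several trade sizes they leave existence open, and estimate equilibrium fees from the average trade.

In this note we measure what each hypothesis is worth. The table shows the infimum of the factors α for which an α-equilibrium always exists.

| Trades | Trade functions | Threshold for $n\ge2$ pools |
|---|---|---|
| one size | constant product | 1 [FW21] |
| one size | convex marginal price | exactly 2 |
| one size | arbitrary | between $\min(n,3)$ and $\min(n,\,2\cdot10^7)$ |
| random size | constant product, or arbitrary | exactly $n$ |

The factor $n$ can always be approached by letting the pools charge almost 100% and share the volume equally. With random trade sizes, this is the best possible guarantee. In our example, which has pools of very different sizes, no fee profile is close to an equilibrium, however it is computed.

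With a single trade, no choice of trade functions causes such a collapse. This is our main technical result. Its constant is large and not optimized; the point is that it depends neither on $n$ nor on the trade functions. We do not determine its exact value for $n\ge4$.

## 2 Related Work

Optimal fees for one CFMM next to a reference market are studied in [EAC21] and [CBMN25]. Competition through dynamic fees is studied in [BHS26]. There, order flow follows prescribed intensities, and an approximate equilibrium is obtained by simplifying the pools' control equations.

The game of [FW21] is a close relative of price competition on parallel congested links [AO07, HTW07, HSV19]. In that model pure equilibria exist for affine latencies and can fail for nonlinear ones. So some failure of exact existence is to be expected here, and our contribution is to determine its size. We know of no earlier multiplicative guarantee independent of $n$ for general curves in either model. Dixon [Dix87] obtains approximate price equilibria in a different regime, that of a large replicated industry. The analogous threshold question for weighted congestion games is treated in [CGG+20].

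We borrow three classical ideas. The lower bound of 2 is a form of Edgeworth's capacity example [Edg25]. Our other lower bounds use captive demand in the spirit of Varian [Var80]. Section 6 twice uses the argument behind Riesz's rising sun lemma [Rie32].

## 3 Model

Pool $i$ chooses a fee $s_i\in[0,1]$ and returns $f_i((1-s_i)x)$ target tokens for $x$ source tokens. Throughout, a *trade function* $f_i$ is continuously differentiable, strictly concave, increasing and bounded, with $f_i(0)=0$. The pools are *balanced*, meaning that $f_i'(0)=1$.

The *marginal price* of pool $i$ is $1/f_i'$. A constant product pool with reserves $A_i$ has marginal price $(1+y/A_i)^2$, which is convex. Weighted geometric mean pools also have convex marginal prices.

A trade of size $t$ is split into volumes $x_i\ge0$ that maximize the total return. The split is unique unless all fees equal 1, in which case we fix it arbitrarily. The utility of pool $i$ is $u_i=s_ix_i$. If $t$ is drawn from a finitely supported distribution, the utility is the expectation of this quantity.

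**Definition 3.1.** A fee profile $s$ is an *α-equilibrium* if $u_i(s_i',s_{-i})\le\alpha\,u_i(s)$ for all $i$ and $s_i'$.

**Observation 3.2.** *For all trade functions and trade size distributions, an α-equilibrium exists for every $\alpha>n$.*

*Proof.* For $\gamma$ in the standard simplex, put $s_i=1-\varepsilon\gamma_i$. The shares of expected volume depend continuously on $\gamma$, and pool $i$ has share zero if $\gamma_i=0$. A continuous map of the simplex that sends every face into itself is onto. Hence some $\gamma$ gives every pool share $1/n$. Each pool then earns at least $(1-\varepsilon)/n$ times the expected volume, and no deviation earns more than that volume. ∎

## 4 Optimal Trade

Until Section 7 there is a single trade size $t$. Let $\phi_i$ be the inverse of the marginal price, extended by zero on $(0,1]$, and let $\psi_i(z)=\phi_i(z)/z$.

Suppose all fees are below 1. The optimal trade equalizes the marginal prices including fees at some *level* $M$. We call $z_i=(1-s_i)M$ the *position* of pool $i$, $\psi_i(z_i)$ its *load*, and $M-z_i$ its *margin*. Then
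$$x_i=M\psi_i(z_i),\qquad u_i=(M-z_i)\psi_i(z_i),\qquad M\sum_i\psi_i(z_i)=t. \tag{1}$$
Conversely, any level and positions $0<z_i\le M$ that satisfy the last equation arise from the fees $s_i=1-z_i/M$. We will construct equilibria in this form.

If another pool's deviation multiplies the level by $e^h$, the volume of pool $j$ becomes
$$x_j(h)=\frac M{z_j}\phi_j(e^hz_j)=Me^h\psi_j(e^hz_j). \tag{2}$$
This is nondecreasing in $h$. For $h\ge0$, it is at least $M\psi_j(w)$ for every $w\in[z_j,e^hz_j]$.

For $q>0$, let $c_i(q)$ be the least position with load $q$, or $\infty$ if there is none. The function $c_i$ is nondecreasing and lower semicontinuous. The best utility at a fixed level $M$ with load at most $k$ is
$$P_i(M,k)=\max_{0<z\le M}(M-z)\min(\psi_i(z),k)=\max_{0\le q\le k}q\,(M-c_i(q)),$$
where $q=0$ contributes 0.

The function $P_i$ is continuous, nondecreasing in both arguments, subadditive in $k$, and positive for $M>1$, $k>0$. It is convex in $M$, and its left derivative is the smallest maximizing $q$. Also, $P_i(M,t/M)\to t$ as $M\to\infty$.

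**Lemma 4.1.** *Let pool $i$ deviate, resulting in level $M'$, volume $x'$ and utility $u'$.*

*(a) We have $u'\le P_i(M',x'/M')$, and $u'\le P_i(\mu,t/\mu)$ for every $\mu\ge M'$.*

*(b) If $M'>M$, then $u'\le P_i(M,\psi_i(z_i))+x_i(1-M/M')$.*

*Proof.* Let $z'$ be the new position. The first bound follows from (1). For the second, use $u'=x'(1-z'/M')$ and $x'\le\min(\mu\psi_i(z'),t)$. In (b), the other pools do not lose volume, so $x'\le x_i$ and $\psi_i(z')\le\psi_i(z_i)$. Now write $u'=(M-z')\psi_i(z')+x'(1-M/M')$. ∎

**Lemma 4.2.** *Let $\beta\ge1$. If $\beta k(M-c_i(k))\ge P_i(M,k)>0$, the same holds at all higher levels. If $P_i(M,\theta)\le\beta P_i(M,k)$, the same holds at all lower levels.*

*Proof.* For $q'\le q$, the ratio $(M-c_i(q))/(M-c_i(q'))$ is nondecreasing in $M>c_i(q)$. Apply this with $q=k$ for the first statement. For the second, apply it with $q\in(k,\theta]$ and with $q'$ attaining $P_i(M,k)$. ∎

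## 5 Optimal Fee Game

We start with the lower bounds. They come from the following piecewise linear pools, which we will approximate by trade functions.

**Example 5.1.** Let $t=1$, let $\varepsilon>0$ be small, and put $\kappa=\varepsilon^4$. Define
$$\hat f_1(y)=\min(y,1-\varepsilon),\qquad \hat f_2(y)=\min(y,2),\qquad \hat f_3(y)=\min(y,2)+\min(y,\kappa).$$
For $\nu\in\{2,3\}$, the first $\nu$ of these are the *real* pools. All other pools have $\hat f_i=0$.

Real pool $i$ pays the rate $1-s_i$. Pool 1 is full at volume $(1-\varepsilon)/(1-s_1)$, while pools 2 and 3 are never full. Pool 3 doubles its rate on its first $\kappa/(1-s_3)$ units, which we call the *bonus*.

**Theorem 5.2.** *For $n\ge2$ and $\alpha<2$, there is a single-trade game with convex marginal prices and no α-equilibrium. For $n\ge3$ and $\alpha<3$, there is a single-trade game with no α-equilibrium.*

*Proof.* Take $\nu=2$ or $\nu=3$, respectively. Choose $\varepsilon<1/200$ with $\alpha<\nu(1-3\varepsilon)$.

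The function $\min(y,a)$ is the uniform limit of the trade functions with marginal prices $1+(y/a)^p$ as $p\to\infty$. The zero function is a uniform limit of constant product functions. This approximates the example for $\nu=2$ with convex marginal prices. For $\nu=3$, halve all $\hat f_i$, which does not affect routing. Each is then an average of two such limits, and averages of trade functions are trade functions.

Suppose all approximating games have α-equilibria. A subsequence converges to fees $s$ and an optimal trade $x$ for the example, and we put $u_i=s_ix_i$. Say that a pool *secures* $v$ if, for every $v'<v$, some deviation earns it at least $v'$ under every optimal trade. Limits of optimal trades are optimal, so a pool that secures $v$ has $u_i\ge v/\alpha$.

Let $\sigma$ be the least fee of a real pool. If $\sigma\ge1-\varepsilon$, every real pool can take the whole trade with the fee $1-3\varepsilon$. Then $\sum u_i>1$, which is impossible. Hence $\sigma<1-\varepsilon$.

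Whenever a real pool with fee below $1-\varepsilon$ is not full, the bonus is used only if $2(1-s_3)\ge\varepsilon$. It then takes at most $2\varepsilon^3$. We obtain three facts, setting $s_3=1$ if $\nu=2$.

1. A real pool whose fee is below $1-\varepsilon$ and below the other real fees gets volume at least $1-\varepsilon$. So every real pool secures $(1-\varepsilon)\sigma$.
2. Pool 2 secures $\frac\varepsilon4\min(s_3,\varepsilon/2)$. Indeed, if its fee is below this minimum, pool 1 takes at most $1-\varepsilon/2$ ahead of it.
3. If $\nu=3$, pool 3 secures $\kappa/2$ by selling its bonus at the fee $1/3$.

These facts give $s_3>0$ and then $u_2>0$. Hence $0<s_2\le s_3$.

Suppose $s_1<s_2$. Then pool 1 is filled before pool 2 is used, so $u_2\le\varepsilon s_2$. By fact 1, pool 1 secures $(1-\varepsilon)^2s_2$, so $s_1\ge u_1\ge s_2/4$. But then $u_2\ge(1-\varepsilon)s_1/3>\varepsilon s_2$, a contradiction.

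So $\sigma=s_2$, and $u_1>0$ forces $s_1=s_2$. If $\nu=2$ or $s_3=s_2$, the real pools earn at most $\sigma$ in total. This contradicts fact 1.

In the remaining case pool 3 sells only its bonus. Thus
$$\kappa/6\le u_3\le\min\bigl(2\varepsilon^3,\ \kappa s_3/(1-s_3)\bigr).$$
This gives $s_3\ge1/7$ and, by fact 1, $\sigma\le8\varepsilon^3$. By fact 2, pool 2 secures $\varepsilon^2/8>3\sigma\ge\alpha u_2$, a contradiction. ∎

For convex marginal prices, the bound of 2 is tight. Observation 3.2 shows this for two pools, and the next theorem covers the rest.

**Theorem 5.3.** *Every single-trade game with $n\ge3$ pools and convex marginal prices has a 2-equilibrium.*

*Proof.* Each $\phi_i$ is concave on $[1,\infty)$. Fix $M>1$, and let $v_i(z)=(M-z)\psi_i(z)$. The inequality $v_i(z)\ge b$ reads $\phi_i(z)\ge bz/(M-z)$. For $b>0$ the right side is strictly convex. So for $0<b<\max v_i$, the inequality holds on an interval and is strict in its interior.

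Let $z_i$ be the left end of this interval for $b=P_i(M,t/M)/2$. It depends continuously on $M$. The total volume $M\sum\psi_i(z_i)$ tends to 0 as $M\to1$. Each of its terms is at least $P_i(M,t/M)/2$, which tends to $t/2$ as $M\to\infty$. Since $n\ge3$, we can choose $M$ so that the total is $t$.

Let $w_i$ be the least position attaining $P_i(M,t/M)$. Then $z_i<w_i$, and therefore
$$\psi_i(z_i)\le\psi_i(w_i)/2\le t/(2M).$$
Moreover $w_i\le\sqrt M$, because both $M-z$ and
$$v_i(z)=\Bigl(M+1-z-\frac Mz\Bigr)\frac{\phi_i(z)}{z-1}$$
decrease on $[\sqrt M,M]$.

A deviation with $M'\le M$ earns at most $2u_i$ by Lemma 4.1(a). If $M'/M\ge\sqrt M$, every other pool at least doubles its volume by (2). Since $x_i\le t/2$, nothing is left for pool $i$.

Otherwise, $0<1-M/M'\le1-M^{-1/2}\le s_i$. The choice of $z_i$ gives $P_i(M,\psi_i(z_i))=u_i$. So Lemma 4.1(b) bounds the new utility by $u_i+x_is_i=2u_i$. ∎

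## 6 Equilibrium Fees

The last proof used that all pools have comparable margins. In general, margins can differ by arbitrary factors. A pool with a tiny margin may then multiply its fee many times before anyone takes its volume. We show that this can always be prevented.

**Theorem 6.1.** *Every single-trade game has a $(2\cdot10^7)$-equilibrium.*

By Observation 3.2, we may assume $n>300$. The plan is to give each pool a *claim*, and a load that is a small fraction of this claim. The unused part lets it take volume from a pool that raises its fee.

We assign claims in rounds of shrinking size, so that each round restrains the previous one. We cut this chain at the first scale where a small fee reduction would attract substantial volume. That volume is then used to restrain all remaining pools.

### Claims

In round 0, each pool claims a load $k_i$ attaining $P_i(M,t/M)$. The quantity $M\sum k_i/t$ tends to 0 as $M\to1$ and to $n$ as $M\to\infty$. Let $M_0$ be the least level at which some choice of maximizers makes it at least 300.

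Limits of maximizers from lower levels give another choice at $M_0$, with total at most 300. Switching pools one at a time gives a total in $[300,301]$.

Rescale prices and volumes so that $M_0=t=1$. Put
$$C=40000,\qquad \theta_r=4^{-r},\qquad \ell_0=4/C.$$

In round $r\ge1$, let $\ell$ grow from 0 to $\ell_{r-1}/4$, and write $\mu=M_{r-1}+\ell$. A load $q\in[k_i,\theta_r]$ is *eligible* for pool $i$ if
$$3q\min\bigl(\mu-c_i(q),\,2\ell\bigr)\ge P_i(\mu,q). \tag{3}$$
This condition is closed in $(q,\ell)$ and fails at $\ell=0$. Let $E_i(\ell)$ be the largest eligible load, or 0 if there is none. There are two cases.

* **The sum $\sum E_i(\ell)$ reaches $300\theta_r$.** Let $\ell_r>0$ be the first time it does. Take limits of the $E_i(\ell)$ along a sequence $\ell\uparrow\ell_r$. Replace them one at a time by $E_i(\ell_r)$ until the sum lies in $[300\theta_r,301\theta_r]$.
* **It never does.** Put $\ell_r=\ell_{r-1}/4$ and use the values $E_i(\ell_r)$. This round is the last one.

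In both cases, put $M_r=M_{r-1}+\ell_r$. Pools with a positive value *take part* in the round and adopt that value as their claim. Claims never decrease. At $\ell_r$, no load in $(k_i,\theta_r]$ above the resulting claim satisfies (3) strictly.

The process ends, since (3) requires $6\theta_r\ell_r\ge P_i(1,k_i)$, and the right side is bounded away from zero. Let the last round be $R+1$.

From now on, $k_i$ is the final claim, $w_i=c_i(k_i)$, and $\Pi_i(M)=P_i(M,k_i)$. The *class* $N_r$ consists of the pools that last took part in round $r$. Their claims are at most $\theta_r$.

**Lemma 6.2.**

*(a) For $r\le R$, the claims in $N_r$ sum to at least $199\theta_r$, and those in all later classes sum to at most $101\theta_r$. The sum of all claims lies in $[300,402]$.*

*(b) If $i\in N_r$, then $w_i<M_r$, and $3k_i(M-w_i)\ge\Pi_i(M)$ for all $M\ge M_r$. If also $r\ge1$, then $\Pi_i(M_r)\le6k_i\ell_r$.*

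*(c) For every pool $i$, every $r\le R+1$ and every $M\le M_r$, we have $P_i(M,\theta_r)\le3\Pi_i(M)$.*

*Proof.* Part (a) follows from $\sum_{m>r}301\theta_m\le101\theta_r$ and the fact that claims never decrease. Part (b) follows from the choice of the claim and Lemma 4.2.

For (c), by Lemma 4.2 it suffices to treat $M=M_r$. We use induction on $r$. Round 0 gives $P_i(1,1)=\Pi_i(1)$.

For $r\ge1$, let $q$ attain $P_i(M_r,\theta_r)$, and put $c=c_i(q)$. We may assume $q>k_i$. Then
$$3q\min(M_m-c,\,2\ell_m)\le P_i(M_m,q)\qquad(1\le m\le r).$$
For $m=r$ the right side is $q(M_r-c)>0$, so $M_r-c>2\ell_r$.

Let $m<r$ be the last positive index with $M_m-c\le2\ell_m$, or let $m=0$ if there is none. The displayed inequality and induction, or the choice in round 0, give $q(M_m-c)\le\Pi_i(M_m)$.

By the choice of $m$, we have $M_m-c>\ell_{m+1}$. Also $M_r-M_m\le\frac43\ell_{m+1}$. Hence $q(M_r-c)\le3q(M_m-c)\le3\Pi_i(M_r)$. ∎

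### Cutting the chain

All levels $M_r$ lie in $[1,1.001]$. Put
$$\lambda=\frac1{M_{R+1}\sum k_i}\in\Bigl[\frac1{410},\frac1{300}\Bigr],\qquad q_i=\lambda k_i,\qquad d_r=C\ell_{r+1}.$$
Note that $d_r\le\theta_r$ and $d_{r+1}\le d_r/4$.

Let $b_i$ be the largest position below $w_i$ with load $q_i$. Thus $\psi_i\ge q_i$ on $[b_i,w_i]$. To measure the volume that pool $i$ loses from there when the level falls, define the nondecreasing functions
$$g_i(d)=\frac{\phi_i(b_i)-\phi_i(e^{-d}b_i)}{b_i}\in[0,q_i],\qquad G_i(d)=g_i(d)+dq_i.$$

For $i\in N_m$ with $m\ge1$, Lemma 6.2(b) gives
$$\psi_i(z)\ge q_i/2\quad\Longrightarrow\quad M_m-z\le12\ell_m/\lambda<C\ell_m/8. \tag{4}$$

**Lemma 6.3.** *Some $r\le R$ satisfies $\sum_{i\in N_0\cup\dots\cup N_r}G_i(d_r)\ge\theta_r/5$.*

*Proof.* We show that $G_i(d_R)\ge q_i/2$ for $i\in N_R$. This suffices, since $199/820>1/5$.

The last round has $d_R=C\ell_R/4$. If $R=0$, then $d_R=1$ and the claim is immediate. Otherwise, $z=e^{-d_R}b_i$ satisfies $M_R-z\ge d_R/2=C\ell_R/8$. By (4), $\psi_i(z)<q_i/2$, so $g_i(d_R)\ge q_i/2$. ∎

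Fix the **least** such $r$, and write $d=d_r$ and $\ell=\ell_{r+1}$. Call the pools in $N_0\cup\dots\cup N_r$ *old*, and the others *young*.

Split $N_0$ into two sets whose claims each sum to at least 99. Let $V$ be the set with the smaller sum of $G_i(d)$, and let $U$ contain all other old pools. Then
$$\sum_{i\in U}G_i(d)\ge\theta_r/10. \tag{5}$$

### The fee profile

We first choose the level. Let $X$ be the sum of the left derivatives $\Pi_i'$ over the young pools. It is nondecreasing, left-continuous, and lies between 0 and $101\theta_r$.

Put $L=303\theta_r/\ell$, and let $M$ minimize $X(\mu)-L\mu$ over $\mu\in[M_r,M_{r+1}]$. Comparison with $M_{r+1}$ gives
$$M\ge M_r+\tfrac23\ell.$$

For a young pool, let $k_i'=\Pi_i'(M)$ and $p_i=M-c_i(k_i')$, so that $\Pi_i(M)=k_i'p_i$. We claim that
$$k_i'\le4Lp_i.$$
This is clear if $p_i>\ell/3$. Otherwise, convexity and nonnegativity of $\Pi_i$ give $\Pi_i'(M-2p_i)\le k_i'/2$. Hence $k_i'/2\le X(M)-X(M-2p_i)\le2Lp_i$, as claimed.

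Place each young pool at $z_i=c_i(\lambda k_i')$. Its margin is at least $p_i$ and its load is at most $q_i$. Moreover,
$$u_i\ge\lambda\Pi_i(M),\qquad \psi_i(z_i)\le4.04\,\theta_r(M-z_i)/\ell. \tag{6}$$

The pools in $U$ are placed by the following lemma.

**Lemma 6.4.** *Each $i\in U$ has a position $z_i\in[e^{-d}b_i,b_i]$ with load in $[q_i/2,q_i]$ such that*
$$x_i(h)-x_i(0)\ge MG_i(d)\,\frac h{5d}\qquad(0\le h\le d).$$

*Proof.* Write $g=g_i(d)$. If $g\le4dq_i$, take $z_i=b_i$. By (2), $x_i(h)\ge Me^hq_i$ when $e^hb_i\le w_i$. Otherwise $x_i(h)\ge Mk_i\ge Me^hq_i$. The gain is therefore at least $Mhq_i$, which suffices.

If $g>4dq_i$, choose $d'\le d$ with $g_i(d')=g/2$. Let $a\in[0,d']$ maximize $g_i(a)-ga/(4d)$, and take $z_i=e^{-a}b_i$. Then
$$aq_i\le g/4\le g_i(a)\le q_i/2.$$
So the load $e^a(q_i-g_i(a))$ lies in $[q_i/2,q_i]$. By (2), the gain is at least
$$M\bigl(g_i(a)-g_i(\max(a-h,0))\bigr)\ge Mg\,\frac h{4d}.$$
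The last step uses the choice of $a$ if $h\le a$, and $g_i(a)\ge g/4$ otherwise. Finally, $G_i(d)\le5g/4$. ∎

The pools in $V$ take the remaining load. So far every load is at most $q_i$, and $1/M\ge1/M_{R+1}=\sum q_i$. Hence loads $\lambda'k_i$ on $V$, for some $\lambda'\in[\lambda,1/99]$, make the total load $1/M$. We realize these loads at positions $z_i\in[b_i,w_i]$.

This defines a fee profile by (1). Every load is at most $k_i/99$. An old pool has load at least $q_i/2$ and position at most $w_i$. Thus Lemma 6.2(b) and (6) give, for every pool,
$$\Pi_i(M)\le2460\,u_i. \tag{7}$$

*Proof of Theorem 6.1.* Let pool $i$ deviate and obtain positive volume $x'$ and utility $u'$ at level $M'$.

**The level rises.** Write $M'=e^hM$ with $h>0$. The other pools together gain less than $x_i$. We show that
$$h\le250\,C\,(M-z_i). \tag{8}$$

Suppose first that $i\in N_m$ with $m<r$. By (4), every $j\in N_{m+1}$ satisfies
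$$z_j>M_{m+1}-d_m/8\ge e^{-d_m}w_j.$$
If $h\ge d_m$, then by (2) these pools would gain at least $\frac{98}{99}\cdot199\,\theta_{m+1}M>x_i$. So $h<d_m=C\ell_{m+1}\le C(M-z_i)$.

Now let $i$ be in $N_r$ or young. Its load is at most $\theta_r/99$, and $G_i(d)\le2q_i\le\theta_r/150$. By (5) and Lemma 6.4, the pools in $U\setminus\{i\}$ gain at least $M\theta_r\min(h,d)/(60d)$. Therefore
$$h<60\,d\,\psi_i(z_i)/\theta_r<d.$$
For $i\in N_r$, (8) follows from $M-z_i\ge\frac23\ell$. For a young pool it follows from (6).

Lemma 4.1(b), (7) and (8) now give
$$u'\le\Pi_i(M)+x_ih\le(2460+250\,CM)\,u_i\le2\cdot10^7u_i.$$

**The level does not rise.** If $M'\le1$, then $u'\le P_i(1,1)\le\Pi_i(M)$ by Lemma 4.1(a), and (7) applies. Otherwise, write $M'=e^{-h}M$, and choose $m\le r$ with $M_m\le M'\le M_{m+1}$. We show that
$$x'\le k_i+16\,\theta_{m+1}. \tag{9}$$

This is trivial for $m=0$. For $m\ge1$, we have $h\le\frac43\ell_{m+1}\le d_m$, so $h+d\le d_{m-1}$.

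By (2), a pool $j\in U\setminus\{i\}$ keeps volume at least $M(q_j-g_j(h+d))$. A pool $j\in V\setminus\{i\}$ keeps at least $Me^{-h}q_j$ if $e^{-h}z_j\ge b_j$, and at least $Me^{-h}(q_j-g_j(h))$ otherwise. So every old pool $j\ne i$ keeps at least $M(q_j-G_j(d_{m-1}))$.

Sum this over $N_0\cup\dots\cup N_{m-1}$. Lemma 6.2(a) and the minimality of $r$ give
$$x'\le1-\frac M{M_{R+1}}+M\Bigl(101\lambda\,\theta_{m-1}+\frac{\theta_{m-1}}5+q_i\Bigr)\le\theta_{m-1}+k_i.$$
Here we used $1-M/M_{R+1}\le\frac43\ell_{m+1}\le\theta_{m-1}/100$. This proves (9).

Finally, Lemma 4.1(a), subadditivity, Lemma 6.2(c) and (7) yield
$$u'\le\Pi_i(M')+16\,P_i(M',\theta_{m+1})\le49\,\Pi_i(M)\le49\cdot2460\,u_i.\qquad∎$$

## 7 Trade Size Distribution

With random trade sizes no constant bound is possible, even for constant product pools. Our example uses a discrete power law with tail exponent $3/2$. Exponents close to this have been reported for trade sizes in stock markets [GPGS00].

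**Theorem 7.1.** *Let $n\ge2$ and $\alpha<n$, and let $K$ be sufficiently large. Consider constant product pools with reserves $A_i=K^{8n+2i}$ for $i=1,\dots,n$. Let the trade sizes be $t_k=K^k$ for $k=0,\dots,8n$, with probabilities proportional to $t_k^{-3/2}$. This game has no α-equilibrium.*

*Proof.* We drop the normalization of the probabilities. Size $t_k$ then contributes volume $t_k^{-1/2}$, and the total volume is at most 2.

Write fees as $s(\rho)=1-(1+\rho)^{-2}$. This function is concave, with $s(\rho)\le2\rho$ always and $s(\rho)\ge\rho$ for $\rho\le1/2$. With $\eta=\sqrt M-1$, equation (1) becomes $x_i=A_i(1+\rho_i)(\eta-\rho_i)_+$. Hence
$$x_i\ge A_i(\eta-\rho_i),\qquad\text{and}\qquad x_i\le A_i\eta\ \text{ if }\eta\le1. \tag{10}$$

Suppose there is an α-equilibrium.

**Fees are not too small.** Let pool $i$ deviate to $\rho=K^{-2n}/4$. At $\eta=2\rho$, all pools together take at most $4A_n\rho=t_{8n}$. So the largest trade has $\eta\ge2\rho$, and pool $i$ earns at least
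$$K^{-12n}A_1\rho^2=K^{2-8n}/16.$$
Since $u_i\le4\rho_i$, it follows for large $K$ that
$$u_i>0\quad\text{and}\quad A_1\rho_i\ge K^3\qquad\text{for all }i.$$

In particular, either all fees equal 1 or none does. In the first case, some pool has at most $1/n$ of the volume and can take all of it at a fee close to 1. So all $\rho_i$ are finite.

**All pools earn a share of the lowest fee.** Let $\rho_*=\min\rho_i$ and $\sigma=s(\rho_*)$. By (10), a pool that deviates to $\rho_*-1/A_1$ takes the whole smallest trade. Concavity of $s$ gives
$$u_i\ge(1-K^{-3})\,\sigma/\alpha\qquad\text{for all }i. \tag{11}$$

**The fees have a gap.** Sort the $\rho_i$, and suppose that no two consecutive values differ by a factor of more than 2. Then all fees are at most $2^n\sigma$.

The smallest trade has $\eta\le\rho_*+1/A_1$, so it pays at most $(1+K^{-3})\sigma$. The other trades have total volume at most $2K^{-1/2}$. Thus $\sum u_i\le(1+o(1))\sigma$ as $K\to\infty$. This contradicts (11), since $\alpha<n$.

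**The gap can be exploited.** Let $S$ be the set of pools before the first gap, and let $j$ be the next pool. Let $a$ be the pool in $S$ with the largest reserves, and put $Z=A_a\rho_j\ge K^3$. The fee of pool $a$ is at most $2^n\sigma$, so $u_a\le2^{n+1}\sigma$.

Pool $j$ is used only after pool $a$ has received more than $Z/2$. Hence $Z<2t_{8n}$, which implies $\rho_j\le1$. Furthermore,
$$u_j\le s(\rho_j)\sum_{t_k>Z/2}t_k^{-1/2}\le3\,s(\rho_j)\,Z^{-1/2}.$$

The bounds on $Z$ show that some trade size $t_k$ lies in $(4Z/K^2,\,4Z/K]$. Let pool $a$ deviate to $\rho_j/2$. At $\eta=\rho_j$ it would receive at least $Z/2\ge t_k$. So this trade has $\eta\le\rho_j$, and only pools in $S$ are used.

By (10), the other pools in $S$ take at most $\rho_j\sum_{i<a}A_i\le2Z/K^2\le t_k/2$. Pool $a$ therefore earns at least
$$\frac{s(\rho_j)}2\cdot\frac{t_k^{-1/2}}2\ \ge\ \frac{s(\rho_j)}8\sqrt{\frac KZ}\ \ge\ \frac{\sqrt K}{24}\,u_j\ \ge\ \frac{\sqrt K}{48n}\,\sigma.$$
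For large $K$ this exceeds $\alpha u_a$, a contradiction. ∎

By Observation 3.2, the threshold is exactly $n$. Every trade in the example is at most a $K^{-2}$ fraction of the smallest reserve, so the effect does not rely on large trades.

## 8 Conclusion

The two hypotheses behind the existence of equilibrium fees play very different roles. With a single trade, giving up the constant product function costs a factor of 2 for convex marginal prices, and a bounded factor in general. Giving up the single trade size can cost a factor of $n$. So no general guarantee of near-equilibrium is possible for fees computed from the average trade.

For a single trade and arbitrary trade functions, the threshold is 2 for two pools and 3 for three. We leave open whether it remains 3 for more pools. It would also be useful to know the threshold for random trade sizes when the pools have comparable reserves.

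## References

[AO07] D. Acemoglu and A. Ozdaglar. Competition and efficiency in congested markets. *Mathematics of Operations Research* 32, 2007.

[BHS26] L. Baggiani, M. Herdegen and L. Sánchez-Betancourt. Competition between DEXs through dynamic fees. arXiv:2603.09669, 2026.

[CBMN25] S. Campbell, P. Bergault, J. Milionis and M. Nutz. Optimal fees for liquidity provision in automated market makers. arXiv:2508.08152, 2025.

[CGG+20] G. Christodoulou, M. Gairing, Y. Giannakopoulos, D. Poças and C. Waldmann. Existence and complexity of approximate equilibria in weighted congestion games. arXiv:2002.07466, 2020.

[Dix87] H. Dixon. Approximate Bertrand equilibria in a replicated industry. *Review of Economic Studies* 54, 1987.

[EAC21] A. Evans, G. Angeris and T. Chitra. Optimal fees for geometric mean market makers. *Financial Cryptography Workshops*, 2021.

[Edg25] F. Y. Edgeworth. The pure theory of monopoly. In *Papers Relating to Political Economy*, vol. 1, 1925.

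[FW21] R. Fritsch and R. Wattenhofer. A note on optimal fees for constant function market makers. arXiv:2105.13510, 2021.

[GPGS00] P. Gopikrishnan, V. Plerou, X. Gabaix and H. E. Stanley. Statistical properties of share volume traded in financial markets. *Physical Review E* 62, 2000.

[HSV19] T. Harks, M. Schröder and D. Vermeulen. Toll caps in privatized road networks. arXiv:1802.10514, 2019.

[HTW07] A. Hayrapetyan, É. Tardos and T. Wexler. A network pricing game for selfish traffic. *Distributed Computing* 19, 2007.

[Rie32] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society* 7, 1932.

[Var80] H. Varian. A model of sales. *American Economic Review* 70, 1980.
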